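# On Short Augmenting Paths in the Semi-Streaming Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a maximal matching in a bipartite graph, and let $\nu_k$ be the largest number of vertex-disjoint augmenting paths of length at most $2k+1$. We study how many passes a semi-streaming algorithm needs to find $(\nu_k-\delta|M|)/c$ such paths, where $k$, $c$ and $\delta$ do not depend on the graph. Feigenbaum, Kannan, McGregor, Suri and Zhang use $O(1/\delta)$ passes for $k=1$ and $c=3$. We show that, for every fixed $k\ge1$ and $c>k+2$, the optimal number of passes as $\delta\to0$ is

$$\Big(\frac k2+o(1)\Big)\frac{\log(1/\delta)}{\log\log(1/\delta)}.$$

The upper bound is deterministic. The lower bound is unconditional, and it holds for randomized algorithms and every fixed $c\ge1$. For length-3 paths, we determine the number of passes up to a constant factor for every fixed $c>1$.

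## 1 Introduction

Short augmenting paths are a basic tool for computing matchings in graph streams. They already appear in the paper of Feigenbaum et al. [9] that formalized the semi-streaming model. Its main algorithm rests on a subroutine that takes a matching $M$ with $\nu_1$ disjoint length-3 augmenting paths and finds $(\nu_1-2\delta|M|)/3$ disjoint ones in $3/\delta$ passes. Later work refined the search for length-3 paths [15, 13] and extended it to longer paths [18, 8, 11]. To our knowledge, all earlier pass bounds for this task that are independent of the size of the graph are at least polynomial in $1/\delta$. We ask how far the subroutine can be improved.

The known lower bounds concern the matching problem as a whole. One pass cannot beat the ratio $1/2$ by a constant [3], and two passes cannot beat $8/9$ [16]. Assadi and Sundaresan [6] gave a conditional bound of $\Omega(\log(1/\epsilon))$ passes for a $(1-\epsilon)$-approximation. Recently, Liu, Naidu, Nguyen and Sundaresan [17] showed unconditionally that $p$ passes cannot beat $1-3^{-p}$ by a constant. These statements do not settle our question, in which the path length is fixed and the algorithm may miss all but a small constant fraction of the paths. Indeed, a $2/3$-approximate matching can be found in a constant number of passes [5], whereas we show that a constant fraction of the length-3 paths cannot.

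Our main result determines the number of passes, including its leading constant. Fix $k$ and $c>k+2$, and let $\nu_k$ be the largest number of disjoint augmenting paths of length at most $2k+1$. As $\delta\to0$, finding $(\nu_k-\delta|M|)/c$ of them in a bipartite graph takes $(k/2+o(1))\Lambda$ passes, where

$$\Lambda=\frac{\log(1/\delta)}{\log\big(c\log(1/\delta)\big)}.$$

The same formula holds when $c$ grows with $1/\delta$, provided $c=\delta^{-o(1)}$. It thus gives a tradeoff between passes and approximation of the kind asked for at the end of [9]. For the precise guarantee of [9], we show that $3/\delta$ can be replaced by $O(\log(1/\delta)/\log\log(1/\delta))$ and by nothing of smaller order.

## 2 Preliminaries

Throughout, $G=(L\cup R,E)$ is a bipartite graph on $n$ vertices, and $M$ is a maximal matching given to the algorithm in advance. A vertex is *free* if $M$ does not cover it. An augmenting path is *short* if it contains at most $k$ edges of $M$, and $\nu_k$ is the largest number of vertex-disjoint short paths. Logarithms are base 2.

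**Definition 1.** A *$p$-pass semi-streaming algorithm* reads $E$ in an adversarial order $p$ times, the order being the same each time. It uses $O(n\operatorname{polylog}n)$ bits and computes its output from its final memory state. If randomized, it must succeed with probability at least $2/3$ on every input.

**Definition 2.** A *$(c,\delta)$-packing* is a set of at least $(\nu_k-\delta|M|)/c$ vertex-disjoint short augmenting paths. We write $P_k(c,\delta)$ for the least $p$ such that a $p$-pass semi-streaming algorithm finds one.

The parameters $k,c,\delta$ do not depend on $n$. In asymptotic statements about passes, $k$ is fixed, $\delta\to0$, and $1\le c\le\delta^{-o(1)}$, so that $\Lambda\to\infty$. Hidden constants may depend on $k$.

We will work with *networks*, which are directed graphs with layers $V_0,\dots,V_{k+1}$. Every arc goes from some $V_j$ to $V_{j+1}$, and these arcs form *stage* $j$. The vertices of $V_0\cup V_{k+1}$ are *terminals*, and the others are *inner*. A *route* is a path from $V_0$ to $V_{k+1}$.

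## 3 Finding Augmenting Paths

### 3.1 Paths of Bounded Length

We first turn the input into a network. A *node* is a free vertex or an edge of $M$, so each vertex of $G$ belongs to one node. Let $V_0$ and $V_{k+1}$ be the free vertices of $L$ and $R$, and let $V_1,\dots,V_k$ be copies of $M$. An edge $(a,b)\notin M$ with $a\in L$ gives an arc from the node of $a$ in $V_j$ to the node of $b$ in $V_{j+1}$, for every $j$ for which both exist. We also join consecutive copies of each edge of $M$, and generate these arcs at the start of each pass. The arcs then arrive in the same order in every pass.

Removing repetitions and cycles from a route gives a short augmenting path. Conversely, every short augmenting path contains an edge of $M$, so it can be padded to a route on the same nodes.

The idea is easiest to see for $k=1$. We keep a weight on each edge of $M$. Alternately on the left and on the right, we multiply the weights by $Q$ and greedily send them to free vertices of capacity 1, keeping only what was sent. If much is sent, then a $1/Q$ fraction of it extends to the other side, and we find paths. Otherwise few free vertices fill up, and the weight grows by about $Q$ on almost every undiscovered path. Such growth can occur only about $\log_Q(1/\delta)$ times.

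Longer paths require a way to carry weight through the inner stages. To reach the constant $k/2$, we also let the steps overlap in time, so that every path advances by two steps per pass whatever the order of its edges.

Greedy matching with capacities is used in [15, 13], and geometrically spaced capacities in [1]. Using a large multiplier to save a $\log\log$ factor is an idea from distributed algorithms [7].

Round $\delta$ down to a power of 2, which changes $\Lambda$ by a factor $1+o(1)$. Set

$$H=\lceil\log(c\log(1/\delta))\rceil,\qquad D=2H+2,\qquad Q=\lceil2^H/H^4\rceil,$$

and let $S$ be the least even integer that is at least $k\Lambda(1+H^{-1/2})+\sqrt\Lambda$. We take $\delta$ sufficiently small. In particular, $2kQ\le2^H$.

The subroutine has a parameter $\theta\in[\delta|M|,|M|]$, and we put $\tau=\theta/H$. It keeps weights $u^0(v),\dots,u^S(v)$ on each inner vertex, where $u^0(v)=2^{-H}\tau/|M|$. A *flow* $z$ assigns nonnegative values to the arcs of one stage. We write $z(v)$ for its total at $v$, and $|z|$ for its total over all arcs.

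For each *step* $s\in\{1,\dots,S\}$ and each stage $j\equiv s\pmod2$, there is an *exchange* $(j,s)$. It keeps flows and gives a *gain* $g^s$ to the inner vertices of $V_j\cup V_{j+1}$.

- An *inner exchange*, with $0<j<k$, has a flow $z_h$ for each integer $h\in[-H,H]$. For $v\in V_j$ and $w\in V_{j+1}$, the constraints are
$$z_h(v)\le u^{s-1}(v),\qquad z_h(w)\le2^hu^{s-1}(w).$$
The gains are $g^s(v)=\sum_h2^{-h}z_h(v)$ and $g^s(w)=\sum_hz_h(w)$.
- An *end exchange*, with $j\in\{0,k\}$, has one flow $z$. For inner vertices $v$ and terminals $a$, the constraints are
$$z(v)\le Q\,u^{s-1}(v),\qquad z(a)\le1,\qquad|z|\le\tau.$$
The gain is $g^s(v)=z(v)$.

Every inner vertex belongs to exactly one exchange in each step. At all times, its weights are defined from the current flows by

$$u^s(v)=\min\Big\{1,\ \frac{2^{-H}u^{s-1}(v)+g^s(v)}{D}\Big\}.\tag{1}$$

**Algorithm 1 (Find Short Paths).** Initially all flows are zero and no node is *used*. For $t=1,\dots,S/2+2k$:

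1. Make a pass. Suppose an arc $e$ of stage $j$ arrives and neither of its nodes is used. In every exchange $(j,s)$ with $s/2\le t\le s/2+2k$, raise each flow on $e$ as far as its constraints allow. Store $e$ if some flow increases.
2. While the stored arcs contain a route with no used node, select a short augmenting path contained in that route, and mark the nodes of this path as used.

Flows and weights never decrease, so the constraints remain satisfied. Let $F$ be the number of paths selected.

**Algorithm 2 (Packing).** Run Algorithm 1 in parallel for $\theta=\delta|M|,2\delta|M|,4\delta|M|,\dots,|M|$. Output the largest set of paths selected in any run.

We first bound the weights and the storage.

**Lemma 1.** *For every $s$, the total of $u^s$ on each inner layer is at most $\tau$. Algorithm 1 uses $\delta^{-o(1)}\,n\log n$ bits.*

*Proof.* The first claim holds for $s=0$. If it holds for $s-1$, then the gains $g^s$ on a layer total at most $(2H+1)\tau$, and (1) gives the claim for $s$.

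Let $A_s$ count the increases made to flows in steps at most $s$. An increase in a step before $s$ changes $u^{s-1}$ only at the two ends of its arc. An increase to a flow in step $s$ makes a slack constraint tight, and that constraint stays tight until its right side changes. Each such flow is therefore increased at most $2n+1+2A_{s-1}$ times. A step has $O(H)$ flows, so $A_S\le O(H)^Sn$. Since $SH=O(\log(1/\delta))$, this is $\delta^{-o(1)}n$.

For the values of $\theta$ used in Algorithm 2, induction shows that every number in step $s$ is an integer multiple of $\delta2^{-H}H^{-1}(4^HD)^{-s}$. Each number thus takes $O(\log n+\log(1/\delta))$ bits. ∎

Call an end exchange *full* if $|z|=\tau$ when the algorithm stops. Full exchanges are paid for by selected paths.

**Lemma 2.** *The number of full exchanges is $O(1+FQ/\tau)$.*

*Proof.* At most $2k$ end exchanges have $s\le k$. Consider a full exchange $(k,s)$ with $s>k$. The case $(0,s)$ is symmetric, with $2^{-h}z_h$ in place of $z_h$. All values below are final values.

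Let $\Gamma$ consist of the arcs carrying flow in the exchanges $(j,s-k+j)$, for $0\le j\le k$. Suppose that a set $X$ of network vertices meets every route of $\Gamma$. We claim that $|X|\ge\tau/(2Q)$.

Let $B_j$ be the set of vertices of $V_j$ that cannot be reached from $V_0\setminus X$ in $\Gamma-X$. It includes $X\cap V_j$. Let $m_j$ be the total of $u^{s-k+j-1}$ on $B_j$. Every arc of $\Gamma$ entering $B_{j+1}\setminus X$ starts in $B_j$. Weights are at most 1, so (1), the constraints and Lemma 1 give

$$m_1\le|X\cap(V_0\cup V_1)|+2^{-H}\tau,\qquad m_{j+1}\le m_j+|X\cap V_{j+1}|+2^{-H}\tau\quad(1\le j<k).$$

Every arc of $\Gamma$ in stage $k$ starts in $B_k$ or ends in $X$. Hence

$$\tau\le Qm_k+|X\cap V_{k+1}|\le Q|X|+kQ2^{-H}\tau\le Q|X|+\tau/2,$$

which proves the claim.

The arcs of $\Gamma$ received their flow in passes from the window $[(s-k)/2,\ s/2+2k]$, and their nodes were unused at the time. After the selection that follows the last of these passes, every route of $\Gamma$ has a used node. We may therefore take $X$ to be all copies of the nodes on paths selected after a pass in the window.

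One path contributes at most $k^2+2$ copies, so $\Omega(\tau/Q)$ paths were selected in the window. A pass lies in the windows of at most $5k+1$ steps, and each step has at most two end exchanges. The lemma follows. ∎

**Lemma 3.** *If $F<H\theta/c$, then every family of disjoint short augmenting paths that avoids the used nodes has fewer than $\theta$ members.*

*Proof.* Suppose there is such a family with at least $\theta$ members, and pad them to disjoint routes. Let $f$ be the number of full exchanges. We have $F/\tau<H^2/c$ and $Q\le4c\log(1/\delta)/H^4$. Since $\log(1/\delta)\le\Lambda H$, Lemma 2 gives

$$Hf=O(H+\Lambda).\tag{2}$$

Fix one of the routes, with vertices $v_0,\dots,v_{k+1}$ and arcs $e_0,\dots,e_k$. Its arcs are processed in every pass.

*Claim 1: We can assign to each exchange $(j,s)$ an arrival of $e_j$ that the exchange processes, and that is later than the arrivals assigned to $(j-1,s-1)$ and $(j+1,s-1)$ whenever these exist.*

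*Proof of Claim 1:* Put $o_0=0$. Put $o_{j+1}=o_j-1$ if $e_j$ precedes $e_{j+1}$ in the stream, and $o_{j+1}=o_j+1$ otherwise. Then $|o_j|\le k$ and $o_j\equiv j\pmod2$. Assign to $(j,s)$ the arrival in pass

$$t(j,s)=(s+o_j)/2+k,$$

which is an integer in $[s/2,\ s/2+2k]$. Let $j'=j\pm1$. If $e_{j'}$ precedes $e_j$, then $t(j,s)=t(j',s-1)$. Otherwise $t(j,s)=t(j',s-1)+1$. In both cases the arrival for $(j,s)$ is the later one.

For $1\le j\le k$, let $y_j^s$ be the value of $u^s(v_j)$ just after the arrival assigned to the step-$s$ exchange containing $v_j$. Let $y_j^0=u^0(v_j)$. By Claim 1 and monotonicity, $u^{s-1}(v_j)\ge y_j^{s-1}$ when that arrival is processed. So (1) always gives

$$y_j^s\ge2^{-H}y_j^{s-1}/D.\tag{3}$$

Call an inner vertex *heavy* in step $s$ if its final weight $u^s$ is 1. Call a terminal heavy in step $s$ if its final flow in that step is 1. Each layer has at most $\tau$ heavy vertices in a step.

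*Claim 2: Suppose the route has no heavy vertex in step $s$. An end exchange that is not full gives $y_j^s\ge Qy_j^{s-1}/D$ at its inner vertex $v_j$. An inner exchange $(j,s)$ gives*

$$y_j^sy_{j+1}^s\ge y_j^{s-1}y_{j+1}^{s-1}/(2D^2).$$

*Proof of Claim 2:* The cap in (1) is inactive on the route. After a flow is raised on an arc, some constraint on that arc is tight. In an end exchange that is not full, it must be the constraint at the inner vertex. This proves the first statement.

For an inner exchange, write $a=Dy_j^s/y_j^{s-1}$ and $b=Dy_{j+1}^s/y_{j+1}^{s-1}$. Tightness shows that, for every $h$, either $a\ge2^{-h}$ or $b\ge2^h$. By (3), both $a$ and $b$ are at least $2^{-H}$. Take the least $h\in[-H,H]$ with $a\ge2^{-h}$. If $h=-H$, then $ab\ge1$. Otherwise $b\ge2^{h-1}$, and $ab\ge1/2$. The claim follows.

Now let $\Phi_s$ be the average of $\sum_{j=1}^k\log y_j^s$ over the routes of the family. Then

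$$\Phi_S\le0,\qquad\Phi_0\ge-k\log(1/\delta)-O(H).$$

Suppose step $s$ has $f_s$ full end exchanges and $b_s$ other end exchanges. On a route with no heavy vertex, Claim 2 and (3) show that the sum increases by at least

$$b_s\log Q-f_sH-k\log(2D).$$

On any other route, (3) shows that the increase falls short of this by $O(H)$. The fraction of such routes is at most $(k+2)\tau/\theta=(k+2)/H$. Hence

$$\Phi_s-\Phi_{s-1}\ge b_s\log Q-f_sH-O(\log H).$$

There are $S$ end exchanges in all, and $H-4\log H\le\log Q\le H$. Summing over $s$ and using (2), we obtain

$$S\big(H-O(\log H)\big)\le k\log(1/\delta)+O(H+\Lambda).$$

By the choice of $S$, the left side is at least $k\Lambda H+\Lambda\sqrt H/2+H\sqrt\Lambda/2$. Since $\Lambda H\ge\log(1/\delta)$ and both $H$ and $\Lambda$ tend to infinity, this is a contradiction. ∎

**Theorem 1.** *Fix $k\ge1$ and $\gamma>0$, and let $k+2+\gamma\le c\le\delta^{-o(1)}$. For sufficiently small $\delta$, Algorithm 2 deterministically finds a $(c,\delta)$-packing in $(k/2+o(1))\Lambda$ passes, using $\delta^{-o(1)}\,n\log n$ bits.*

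*Proof.* The number of passes is $S/2+2k$, and the space bound follows from Lemma 1. Let $F^*$ be the size of the output. If $F^*\ge H|M|/c$, we are done, because $\nu_k\le|M|$.

Otherwise take the least $\theta$ tried for which $F^*<H\theta/c$. Then $\theta\le\max\{\delta|M|,\,2cF^*/H\}$. A path selected in this run has at most $k+2$ nodes, so it meets at most $k+2$ paths of an optimal family. By Lemma 3,

$$\nu_k\le(k+2)F^*+\theta\le(k+2+2c/H)F^*+\delta|M|.$$

For large $H$, the right side is at most $cF^*+\delta|M|$. ∎

### 3.2 Length-3 Paths

For $k=1$, Theorem 1 requires $c>3$. By searching for longer paths in a subgraph, we can reach any ratio above 1 at the cost of a constant factor in the passes.

**Theorem 2.** *For every fixed $c>1$, we have $P_1(c,\delta)=O(\log(1/\delta)/\log\log(1/\delta))$, by a deterministic algorithm. The hidden constant depends on $c$.*

*Proof.* Let $G'$ consist of $M$ and the edges with a free endpoint. The $M$-augmenting paths of $G'$ are exactly the length-3 augmenting paths of $G$. Put $\eta=1-1/c$, $k'=\lceil6/\eta\rceil$ and $c'=k'+3$.

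Suppose we hold $F$ disjoint length-3 paths, initially none, and let $g=\nu_1-F$. If $g\le\max\{\eta\nu_1,\ \delta|M|/c\}$, they form a $(c,\delta)$-packing. Assume otherwise.

Let $M'$ and $M^*$ result from augmenting $M$ along our paths and along an optimal family. Their symmetric difference has at most $6\nu_1$ edges and contains $g$ disjoint $M'$-augmenting paths. At least half of these have length at most $12/\eta$. The matching $M'$ is maximal, and $|M'|\le2|M|$. So Algorithm 2, applied to $G'$ and $M'$ with parameters $k'$, $c'$ and $\delta/(8c)$, finds at least

$$\frac{g/2-\delta|M|/(4c)}{c'}\ge\frac g{4c'}$$

paths. Augment $M'$ along them. The symmetric difference of the result with $M$ contains at least $F+g/(4c')$ disjoint $M$-augmenting paths, which become our new family.

This procedure never decreases $F$, and $\lceil4c'\ln(1/\eta)\rceil$ repetitions suffice. ∎

## 4 Lower Bounds

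In this section we show that the number of passes in Theorem 1 is optimal. We hide the augmenting paths behind a sequence of pointers that travels back and forth through the stages. Each crossing of a layer enlarges that layer by a factor $q$ and exposes only an $O(1/q)$ fraction of the terminals to false routes. Each crossing against the direction of the stream costs a pass.

Our gadget is a variant of the Ruzsa–Szemerédi graphs built from nearly orthogonal directions in [10, 12, 14]. The property we need is essentially that of the matching contractors of [2]. Nested Ruzsa–Szemerédi graphs were used for multi-pass lower bounds in [16, 4], and our information argument follows the pointer-chasing method of Nisan and Wigderson [19].

**Lemma 4.** *For integers $q\ge3$ and $t\ge4$, there are a set $X$, injections $\mu_i:X\to X\times\{0,\dots,q-1\}$ and sets $J_i\subseteq X$, for $i\in[t]$, such that:*

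1. *$|J_i|\le3|X|/q$.*
2. *If $i'\ne i$ and $\mu_{i'}(y)$ lies in the image of $\mu_i$, then $y\in J_i$.*
3. *$|X|\ge t$, and $\log|X|=O(\log t\log\log t)$ for fixed $q$.*

*Proof.* Let $d=\lceil4q^2\ln t\rceil$. By Hoeffding's inequality, two random vectors in $\{-1,1\}^d$ have inner product exceeding $d/q$ in absolute value with probability at most $2/t^2$. So there are $v_1,\dots,v_t\in\{-1,1\}^d$ with $|\langle v_i,v_{i'}\rangle|\le d/q$ for all $i\ne i'$.

Let $X=\mathbb Z_{qd}^d$, which satisfies property 3. Define

$$f_i(x)=\langle v_i,x\rangle\bmod qd,\qquad s_i(x)=\lfloor f_i(x)/d\rfloor,\qquad\mu_i(x)=\big(x-s_i(x)v_i,\ s_i(x)\big).$$

The map $\mu_i$ is injective, and each $(z,s)$ in its image has $0\le f_i(z)<d$. Let $J_i$ consist of those $y$ with $f_i(y)<2d$ or $f_i(y)\ge(q-1)d$. The function $f_i$ takes all values equally often, which gives property 1.

If $\mu_{i'}(y)=(z,s)$ lies in the image of $\mu_i$, then $f_i(y)\equiv f_i(z)+s\langle v_i,v_{i'}\rangle\pmod{qd}$. The last term has absolute value less than $d$, so $y\in J_i$. ∎

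We now construct the hard distribution. Fix $q\ge3$ and an even $\ell\ge2$, put $r=k\ell$, and let $K$ be a large integer.

**Levels.** Each level $m\in[r]$ has a gadget on a set $X_m$, with $t_m$ indices that we call *colors*. At level $r$, take $X_r=\{*\}$, $t_r=q$, $\mu_i(*)=(*,i-1)$ and $J_i=\emptyset$. Properties 1 and 2 of Lemma 4 hold trivially here. For $m=r-1,\dots,1$, apply Lemma 4 with

$$t_m=(k+2)r^3q^2K\prod_{m'>m}|X_{m'}|.\tag{4}$$

The level of $\mu_i$ and $J_i$ will be clear from the context. Write $\mathcal X=X_1\times\dots\times X_r$, $N=|\mathcal X|$ and $N_m=|X_1|\cdots|X_m|$.

**Tables.** Choose $T_0\in[t_1]$ and tables

$$T_m:X_1\times\dots\times X_m\times[t_m]\to[t_{m+1}]\qquad(1\le m<r),$$

with all entries independent and uniform. The *true colors* of $x\in\mathcal X$ are

$$I_1(x)=T_0,\qquad I_{m+1}(x)=T_m\big(x_1,\dots,x_m,I_m(x)\big).$$

Note that $I_m(x)$ depends on $x$ only through $x_1,\dots,x_{m-1}$. Call $x$ *clean* if $x_m\notin J_{I_m(x)}$ for every $m$. For any choice of tables, at most $3rN/q$ points are not clean.

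**The network.** Let $\sigma_0,\dots,\sigma_r$ be the walk on the stages that goes from $0$ to $k$ and back, $\ell/2$ times. Assign table $T_m$ to stage $\sigma_m$. Assign level $m$ to the layer between stages $\sigma_{m-1}$ and $\sigma_m$. Each inner layer receives $\ell$ levels.

Layer $V_j$ is obtained from $\mathcal X$ by replacing $X_m$ with $X_m\times\{0,\dots,q-1\}$ for every level $m$ assigned to it. For $x\in\mathcal X$ and a color vector $i=(i_1,\dots,i_r)$, let $w_j(x,i)\in V_j$ be obtained from $x$ by replacing $x_m$ with $\mu_{i_m}(x_m)$ at those levels. Thus $V_0$ and $V_{k+1}$ are copies of $\mathcal X$, and $w_0(x,i)$ and $w_{k+1}(x,i)$ are copies of $x$.

Stage $j$ contains the arc from $w_j(x,i)$ to $w_{j+1}(x,i)$ whenever

$$i_{m+1}=T_m(x_1,\dots,x_m,i_m)\quad\text{for every table }T_m\text{ assigned to stage }j.$$

For $m=0$ the condition reads $i_1=T_0$. We call $(x,i)$ a *witness* of the arc. An arc with several witnesses is included once.

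**The stream.** Split each inner vertex into an entry and an exit, joined by an edge of $M$. Turn each arc into an edge from the exit of its tail to the entry of its head, leaving terminals unsplit. The graph is bipartite, $M$ is maximal, and the augmenting paths correspond exactly to the routes. We have

$$|M|=kq^\ell N,\qquad n=2N+2|M|.$$

The stream lists $M$ and then the stages $0,1,\dots,k$, each in lexicographic order.

**Lemma 5.** *The network has $N$ disjoint routes. If a route starts at $x$ and both of its terminals are clean, then its vertex in $V_1$ has last coordinate $(*,I_r(x)-1)$.*

*Proof.* Let $I(x)$ be the vector of true colors. The pair $(x,I(x))$ is a witness in every stage, so it defines a route. Suppose $w_j(x,I(x))=w_j(y,I(y))$. If $x$ and $y$ agree before coordinate $m$, then $I_m(x)=I_m(y)$, and injectivity gives $x_m=y_m$. Hence $x=y$, and the $N$ routes are disjoint.

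Now take a route with clean terminals, and choose a witness $(x^j,i^j)$ for its arc in stage $j$. Its terminals are $x=x^0$ and $x^k$. We prove by induction on $m$ that all the $x^j$ agree in their first $m$ coordinates and that $i_m^{\sigma_m}=I_m(x)$.

Write $a=\sigma_{m-1}$ and $b=\sigma_m$. Stage $a$ obeys $T_{m-1}$, so $i_m^a=I_m(x)$. This is immediate for $m=1$ and follows from the induction hypothesis otherwise. The arcs in stages $a$ and $b$ meet in the layer of level $m$, so

$$\mu_{I_m(x)}(x_m^a)=\mu_{i_m^b}(x_m^b).$$

No other layer alters coordinate $m$. All witnesses on the same side of this layer therefore have the same $m$th coordinate.

If $i_m^b\ne I_m(x)$, then $x_m^b\in J_{I_m(x)}$. The terminal on the side of $b$ has this $m$th coordinate and agrees with $x$ before it, so it is not clean. This is a contradiction. Hence $i_m^b=I_m(x)$, and injectivity gives $x_m^a=x_m^b$, completing the induction.

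Level $r$ is assigned to $V_1$, and the lemma follows. ∎

We next show that the last color cannot be learned in few passes.

**Lemma 6.** *Suppose a deterministic algorithm makes $p<r/2$ passes, uses $KN$ bits, and then guesses $I_r(x)$ for every $x\in\mathcal X$. The expected number of correct guesses is at most $2N/q$.*

*Proof.* Give the tables of stage $j$ to player $j$. The players have independent inputs, and each can generate the edges of its own stage. They simulate the algorithm by speaking in the cyclic order $0,\dots,k$, each writing the memory state on a blackboard. After $p$ rounds, they continue with empty messages.

Let $e_0$ be the first turn, and let $e_m$ be the first turn of player $\sigma_m$ after $e_{m-1}$. Turn $e_m$ is in the same round as $e_{m-1}$ if $\sigma_m>\sigma_{m-1}$, and in the next round otherwise. The first $r-1$ moves of the walk include $r/2-1$ downward moves. So $e_{r-1}$ is in round $r/2$, after the simulation has ended.

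Extend the protocol by having player $\sigma_m$ also announce the whole function $I_{m+1}$ in turn $e_m$. This is possible because that player holds $T_m$ and, for $m\ge1$, the function $I_m$ has been announced. Let $Z_m$ be the blackboard just before turn $e_m$. The guesses are determined by $Z_{r-1}$. By the rectangle property of protocols, the inputs remain independent given $Z_m$.

For $m<r$, the function $I_m$ has entropy at most $N_{m-1}\log t_m\le N$. Hence each of $Z_0,\dots,Z_{r-1}$ has entropy at most

$$(k+1)pKN+rN\le(k+2)rKN.\tag{5}$$

Let $\eta_m$ be the total variation distance from uniform of $I_{m+1}(x)$ given $Z_m$, averaged over $Z_m$ and a uniform $x$. Clearly $\eta_0=0$.

*Claim: $\eta_m\le\eta_{m-1}+1/(rq)$ for $1\le m<r$.*

*Proof of claim:* Let $\Delta(x,i)\in[0,1]$ be the distance from uniform of the entry $T_m(x_1,\dots,x_m,i)$ given $Z_{m-1}$. The $N_mt_m$ entries of $T_m$ are independent, so their mutual informations with $Z_{m-1}$ sum to at most its entropy. For uniform $x$ and $i$, Pinsker's inequality and concavity, together with (4) and (5), give

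$$\mathbb E\,\Delta(x,i)\le\sqrt{\frac{(k+2)rKN}{N_mt_m}}=\frac1{rq}.$$

Player $\sigma_m$ does not speak in the turns $e_{m-1},\dots,e_m-1$. By conditional independence, $T_m$ has the same distribution given $Z_m$ as given $Z_{m-1}$. Since $Z_m$ determines $I_m$, we have $\eta_m=\mathbb E\,\Delta(x,I_m(x))$.

Condition on $x$ and $Z_{m-1}$, which fixes the function $\Delta(x,\cdot)$. Replacing $I_m(x)$ by a uniform color changes the expectation by at most the distance of $I_m(x)$ from uniform. That distance averages to $\eta_{m-1}$, and the claim follows.

Thus $\eta_{r-1}\le1/q$. Level $r$ has $q$ colors, so the guess for a uniform $x$ is correct with probability at most $1/q+\eta_{r-1}\le2/q$. ∎

**Theorem 3.** *Fix $k\ge1$, $q\ge3$ and an even $\ell\ge2$, and let $r=k\ell$. For infinitely many $n$, there is a distribution on streams of $n$-vertex bipartite graphs, with a fixed maximal matching $M$ and $\nu_k=|M|/(kq^\ell)$, for which the following holds. Any randomized algorithm with fewer than $r/2$ passes and at most $n^{1+1/(\log\log n)^r}$ bits finds $8r\nu_k/q$ or more disjoint augmenting paths with probability at most $1/2$.*

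*Proof.* Use the distribution above. By Lemma 5 and $|V_0|=N$, we have $\nu_k=N$. Applying Lemma 4 and (4) from level $r-1$ down to level 1 gives

$$K\le N,\qquad\log N=O\big(\log K\,(\log\log K)^{r-1}\big),$$

with constants depending on $k,q,\ell$. Since $n=\Theta(N)$, it follows that $\log K=\Omega(\log n/(\log\log n)^{r-1})$. For large $K$, the algorithm therefore uses at most $KN$ bits. By averaging, we may fix its random bits.

Turn its output into guesses. If exactly one listed path starts at $x\in V_0$, read a guess for $I_r(x)$ from its vertex in $V_1$. In all other cases guess 1.

Suppose the output is a valid family of at least $8rN/q$ disjoint paths. At most $6rN/q$ of them have a terminal that is not clean. By Lemma 5, at least $2rN/q\ge4N/q$ guesses are then correct. By Lemma 6 and Markov's inequality, this has probability at most $1/2$. ∎

**Theorem 4.** *Fix $k\ge1$, let $\delta\to0$, and let $1\le c\le\delta^{-o(1)}$. Then*

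$$P_k(c,\delta)\ge\Big(\frac k2-o(1)\Big)\frac{\log(1/\delta)}{\log\big(c\log(1/\delta)\big)}.$$

*If $c\ge k+2+\gamma$ for a fixed $\gamma>0$, then $P_k(c,\delta)=(k/2+o(1))\Lambda$. For every fixed $c>1$, we have $P_1(c,\delta)=\Theta(\log(1/\delta)/\log\log(1/\delta))$.*

*Proof.* Let $q=\lceil16ck\log(1/\delta)\rceil$, and let $\ell$ be the largest even integer with $kq^\ell\le1/(2\delta)$. Then $\ell=(1-o(1))\Lambda$. Also $\ell\le\log(1/\delta)$, so $q\ge16cr$.

On the graphs of Theorem 3 we have $\delta|M|\le\nu_k/2$. A $(c,\delta)$-packing therefore has at least $\nu_k/(2c)\ge8r\nu_k/q$ paths. For large $n$, the space allowed in Theorem 3 exceeds that of any semi-streaming algorithm. Hence $P_k(c,\delta)\ge k\ell/2$.

The upper bounds are Theorems 1 and 2. ∎

A packing with $\delta=0$ is a $(c,\delta)$-packing for every $\delta>0$. So no semi-streaming algorithm with a constant number of passes finds a constant-factor approximation to a largest set of disjoint length-3 augmenting paths.

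## 5 Conclusion

We determined the number of passes needed to pack augmenting paths of any fixed length $2k+1$ in a bipartite graph, up to a factor $1+o(1)$, for fixed ratios $c>k+2$. The additive error in the subroutine of [9] is unavoidable for a constant number of passes, and its cost is $\Theta(\log(1/\delta)/\log\log(1/\delta))$ passes. We do not know the leading constant for $c\le k+2$, where paths already selected may have to be rerouted. It would also be interesting to find the right tradeoff when $k$ grows with $1/\delta$.
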